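# The exact cost of the inexact rule in successive quadratic approximation methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive quadratic approximation methods repeatedly minimize the sum $G$ of a convex quadratic and a prox-friendly convex function $h$. The inexact rule of Liu and Takeda accepts a point $u$ once $\operatorname{dist}(0,\partial G(u))\le\epsilon\|u-x\|$, where $x$ is the current iterate. We determine exactly what this rule costs in the worst case. We give a solver that always meets it after $N$ matrix-vector products and $N+1$ proximal evaluations, where $N+2$ is the ceiling of a ratio of two elliptic integrals. Neither count can be lowered by one, even if the other operation is free. The bound on products already holds for $h=0$ and for randomized solvers, so the nonsmooth term costs no extra product. As a special case, we obtain the sharp constant in the optimal backward error for positive semidefinite linear systems.

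## 1 Introduction

The subject of this paper is the problem

$$\min_{z\in\mathbb R^n}\ G(z):=\langle b,z-x\rangle+\tfrac12(z-x)^\top B(z-x)+h(z),\tag{1.1}$$

where $h$ is proper, closed and convex, $x\in\operatorname{dom}h$, and $B$ is symmetric with $\mu I\preceq B\preceq LI$ for known $0\le\mu<L$. Given $\epsilon>0$, a point $u$ is accepted if

$$\operatorname{dist}(0,\partial G(u))\le\epsilon\|u-x\|.\tag{1.2}$$

We ask how many products with $B$, and how many proximal evaluations of $h$, are needed to guarantee (1.2).

The pair (1.1)–(1.2) is the inner step of the method $\mathrm{iSQA}_{\rm major}$ of Liu and Takeda [15] for difference-of-convex problems. There $x$ is the outer iterate and $B$ is an approximate Hessian. Their theory does not need $\epsilon$ to vanish, only to stay uniformly below $\lambda_{\min}(B)$. The relevant tolerances are thus comparable to $\mu$, and asymptotic rates do not determine their cost. With $\kappa=L/\mu$, [15, Theorem 4.2] gives $O(\sqrt\kappa\,L/\epsilon)$ iterations for FISTA and $O(\sqrt\kappa\ln(CL/\epsilon))$ for V-FISTA [2], where $C$ depends on the instance.

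Tests of the shape (1.2) go back to Rockafellar [18], and related tests with approximate subgradients are analyzed for FISTA in [11]. Logarithmic factors can be removed with methods that reduce the gradient norm at the optimal order; see [12] for this idea. For example, the method of [13] applied to a regularization of (1.1) gives the order $\sqrt{L/\epsilon}$.

The closest results concern $h=0$ and $x=0$, where (1.2) bounds the backward error of $u$ in the system $Bu=-b$. Dereziński, Nakatsukasa and Rebrova [8] showed that $O(\sqrt{L/\epsilon})$ products suffice, and a lower bound of the same order for $\mu=0$ was proved in [7]. Nonsymmetric extensions are in [4]. These results leave the constant open and do not allow a nonsmooth term.

Exact bounds are known for other criteria. Prox-ITEM [20] is optimal for the distance to the solution when the smooth part is a general strongly convex function. Lemniscate acceleration [10] achieves $\|\nabla f(x_N)\|\le\varpi^2L\|x_0-x_*\|/(N+1)^2$ for smooth convex $f$, where $\varpi\approx2.622$ is the lemniscate constant, and it is optimal among fixed-step methods [9]. Its coefficient recursion is the nearest precedent for the elliptic structure below. In these criteria the error is measured against the distance from the starting point to a minimizer. In (1.2), both sides depend on the output.

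To state our answer, put

$$a:=\frac{L-\mu}2,\qquad c:=\frac{L+\mu}{L-\mu},\qquad\eta:=\frac\epsilon a,$$

and let $N$ be the first index with $r_N\ge1$ in the recursion

$$r_{-1}=0,\qquad r_0=\eta,\qquad r_{j+1}=\frac{2c\,r_j}{1-r_j^2}-r_{j-1}.\tag{1.3}$$

Our contributions are the following.

- We give a solver (Algorithm 1) that meets (1.2) on every instance with $N$ products and $N+1$ proximal evaluations (Theorem 3.3). It needs no stopping test.
- We prove that both counts are optimal in high dimension. No solver, even a randomized one, can do with $N-1$ products (Theorem 4.3). No deterministic solver can do with $N$ proximal evaluations (Theorem 4.4).
- We compute $N$ in closed form (Lemma 3.1 and Proposition 5.1). For $\mu=0$ it is within $3$ of $\frac\varpi2\sqrt{L/\epsilon}$. The condition $\epsilon<\mu$ of [15] can be guaranteed with $m$ products if and only if $\kappa<1+2\cot^2\frac\pi{2m+4}$.

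To our knowledge, the exact count is new even for $h=0$.

Section 2 fixes the computational model. Section 3 presents and analyzes the solver, and Section 4 proves the lower bounds. Section 5 derives explicit estimates and applies them to $\mathrm{iSQA}_{\rm major}$.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\delta_W$ for the indicator function of a set $W$, and $e_0$ for the first coordinate vector. We set $\operatorname{dist}(0,\varnothing)=\infty$. For $t>0$, the point $z=\operatorname{prox}_{th}(y)$ is characterized by $(y-z)/t\in\partial h(z)$. Note that

$$\partial G(u)=b+B(u-x)+\partial h(u).$$

The matrix $S:=B/a-cI$ is symmetric and satisfies $\|S\|\le1$.

We assume $0<\epsilon\le a$ throughout, so that $0<\eta\le1\le c$. Nothing is lost, because $\epsilon=a$ already gives $N=0$. Define

$$Q(r):=r^4+(c^2-1-\eta^2)r^2+\eta^2=(r^2-\eta)^2+\big(c^2-(1-\eta)^2\big)r^2,\tag{2.1}$$

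which is positive on $\mathbb R$, and

$$\Theta(r):=\int_0^r\frac{ds}{\sqrt{Q(s)}},\qquad\nu=\nu(\epsilon):=\frac{\Theta(\infty)}{\Theta(\eta)}.\tag{2.2}$$

**Definition 2.1.** (Solver) *A solver receives $x,b,\mu,L,\epsilon$. It may adaptively request products $By$ and proximal evaluations $\operatorname{prox}_{th}(y)$, for any $y\in\mathbb R^n$ and $t>0$, and it then outputs a point $u$. All other computation is free, and arithmetic is exact. The solver succeeds if $u$ satisfies* (1.2).

No span condition is imposed on the requests or on the output.

## 3 An optimal solver for the subproblem

The solver uses the numbers (1.3) in reverse order.

---

**Algorithm 1** A solver for (1.1) under rule (1.2)

**Step 0.** Compute $N$ from (1.3) and set $\rho_j=r_{N-j}$ for $0\le j\le N+1$. Let $d^{-1}=w^{-1}=w^{-2}=0$ and $j=0$.

**Step 1.** Compute

$$\begin{aligned}\gamma_j&=c+\rho_j\rho_{j+1}-\rho_{j+1}/\rho_j,\\ y^j&=d^{j-1}-\rho_jw^{j-2}-\rho_{j+1}w^{j-1},\\ p^j&=\rho_jw^{j-1}+\rho_{j+1}w^{j-2}-(\rho_{j+1}/\rho_j)\,d^{j-1}-Sy^j.\end{aligned}$$

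**Step 2.** Compute

$$d^j=\operatorname{prox}_{h/(a\gamma_j)}\Big(x+\frac{p^j-b/a}{\gamma_j}\Big)-x,\qquad w^j=w^{j-2}+\frac{d^j-d^{j-1}}{\rho_j}.$$

**Step 3.** If $j=N$, output $u=x+d^N$. Otherwise increase $j$ by one and return to **Step 1**.

---

### 3.1 Well-definedness and the number of iterations

Recursion (1.3) is the integrable map of McMillan [16]. The next lemma solves it by Euler's classical argument for the addition of elliptic integrals. Its proof is in Appendix A.

**Lemma 3.1.** (Closed form of $N$) *The following hold.*

(i) *$N$ is finite, and $0=r_{-1}<r_0<\dots<r_N$.*

(ii) *$N=\lceil\nu\rceil-2$, and $r_N=1$ if $\nu$ is an integer.*

(iii) *$\nu$ is continuous and strictly decreasing on $(0,a]$, with $\nu(a)=2$ and $\nu(\epsilon)\to\infty$ as $\epsilon\downarrow0$.*

By (i), $\rho_{j+1}<\rho_j$. Hence $\gamma_j>0$ and Algorithm 1 is well defined. Moreover,

$$\rho_0\ge1,\quad\rho_N=\eta,\quad\rho_{N+1}=0,\quad\rho_{j-1}+\rho_{j+1}=\frac{2c\rho_j}{1-\rho_j^2}\quad(1\le j\le N).\tag{3.1}$$

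For an integer $m\ge0$, let $\hat\epsilon_m\in(0,a]$ be the unique solution of $\nu(\hat\epsilon_m)=m+2$. By (ii) and (iii),

$$N\le m\iff\epsilon\ge\hat\epsilon_m.\tag{3.2}$$

### 3.2 Guarantee of the inexact rule

Let $v^j:=p^j-\gamma_jd^j$. The proximal step gives

$$av^j\in b+\partial h(x+d^j).\tag{3.3}$$

Substituting the update of $w^j$ into Step 1, we obtain

$$\begin{aligned}y^j&=d^j-\rho_jw^j-\rho_{j+1}w^{j-1},\\ v^j&=-(c+\rho_j\rho_{j+1})d^j+\rho_jw^{j-1}+\rho_{j+1}w^j-Sy^j.\end{aligned}\tag{3.4}$$

The analysis rests on the potential

$$V_j:=\|w^j\|^2+\|w^{j-1}\|^2+2\langle Sw^j,w^{j-1}\rangle-\|d^j\|^2.$$

Its first three terms are the familiar energy of the leapfrog scheme. The last term will supply the right-hand side of (1.2). We compare consecutive iterates, a device known from the analysis of Halpern's iteration [14].

**Lemma 3.2.** (Decrease of the potential) *We have $V_N\le\dots\le V_0\le0$.*

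*Proof.* First, $V_0=(\rho_0^{-2}-1)\|d^0\|^2\le0$. Fix $1\le j\le N$ and write $\rho_{j-1}=\sigma+\beta$ and $\rho_{j+1}=\sigma-\beta$, where $\beta>0$. Using Step 1 for $y^j$ and (3.4) for $y^{j-1}$, we get $y^j-y^{j-1}=2\beta w^{j-1}$. The second line of (3.4) then yields

$$v^j-v^{j-1}=-(c+\rho_j\sigma)(d^j-d^{j-1})+\sigma(w^j-w^{j-2})-\beta s^j,$$

where

$$s^j:=w^j+w^{j-2}+2Sw^{j-1}-\rho_j(d^j+d^{j-1}).$$

By (3.1), $c+\rho_j\sigma=\sigma/\rho_j$. Since $w^j-w^{j-2}=(d^j-d^{j-1})/\rho_j$, the first two terms cancel, and $v^j-v^{j-1}=-\beta s^j$. Consequently,

$$\begin{aligned}V_j-V_{j-1}&=\langle w^j-w^{j-2},\,w^j+w^{j-2}+2Sw^{j-1}\rangle-\langle d^j-d^{j-1},\,d^j+d^{j-1}\rangle\\ &=\frac1{\rho_j}\langle d^j-d^{j-1},s^j\rangle=-\frac1{\rho_j\beta}\langle d^j-d^{j-1},\,v^j-v^{j-1}\rangle\le0,\end{aligned}$$

where the inequality is due to (3.3) and the monotonicity of $\partial h$. □

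**Theorem 3.3.** (Upper bound) *Algorithm 1 uses $N$ products and $N+1$ proximal evaluations, and its output satisfies* (1.2).

*Proof.* The counts follow from $y^0=0$. By (3.3), $Bd^N+av^N\in\partial G(u)$. For $j=N$, (3.4) reads

$$y^N=d^N-\eta w^N,\qquad v^N=-cd^N+\eta w^{N-1}-Sy^N.$$

Therefore

$$Bd^N+av^N=a(cd^N+Sd^N+v^N)=\epsilon\,(w^{N-1}+Sw^N).$$

From $\|S\|\le1$ and Lemma 3.2 we conclude that

$$\|w^{N-1}+Sw^N\|^2\le V_N+\|d^N\|^2\le\|u-x\|^2.\qquad\square$$

**Remark 3.4.** *The proof does not need $G$ to have a minimizer. It also remains valid when $\partial h$ is replaced by any maximal monotone operator and the proximal mapping by its resolvent.*

## 4 Matching lower bounds

We first build a hard matrix from the coefficients of Algorithm 1, and then hide it from an arbitrary solver.

### 4.1 A hard matrix

Fix $m\ge0$ and write $\hat\epsilon=\hat\epsilon_m$. The next lemma approximates the function $\lambda\mapsto\lambda$ by the reciprocal of a polynomial, with an equioscillating error. Its proof, in Appendix B, uses the $\rho_j$ as the coefficients of a Szegő recursion [19]. Obtaining equioscillation from a winding phase is classical; see [1].

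**Lemma 4.1.** (Equioscillation) *There are points $\mu=\lambda_0<\dots<\lambda_{m+1}=L$ and a polynomial $\hat q$ of degree at most $m$, positive on $[\mu,L]$, such that*

$$\big(\lambda_i+(-1)^i\hat\epsilon\big)\,\hat q(\lambda_i)=1\qquad(0\le i\le m+1).\tag{4.1}$$

**Lemma 4.2.** (Hard spectral weights) *Let $\omega_i:=\prod_{l\ne i}|\lambda_i-\lambda_l|^{-1}$. For every real polynomial $q$ of degree at most $m$ and every $t\in\mathbb R$,*

$$\sum_i\omega_i\big(\lambda_iq(\lambda_i)-t\big)^2\ge\hat\epsilon^2\sum_i\omega_i\,q(\lambda_i)^2.\tag{4.2}$$

*Proof.* Divided differences of order $m+1$ annihilate polynomials of degree at most $m$, so

$$\sum_i(-1)^i\omega_i\,p(\lambda_i)=0\qquad\text{whenever }\deg p\le m.\tag{4.3}$$

Write $q=t\hat q+p$, $p_i=p(\lambda_i)$ and $k_i=\lambda_i^2-\hat\epsilon^2$. Expanding with (4.1) gives

$$\big(\lambda_iq(\lambda_i)-t\big)^2-\hat\epsilon^2q(\lambda_i)^2=k_ip_i^2-2(-1)^i\hat\epsilon\,t\,p_i.$$

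By (4.3), it remains to show that $\sum_i\omega_ik_ip_i^2\ge0$. This is clear if $\hat\epsilon\le\mu$.

Suppose that $\hat\epsilon>\mu$. Since $\hat q(\lambda_1)>0$, (4.1) gives $\lambda_1>\hat\epsilon$. Thus $k_0<0$, while $k_i>0$ for $i\ge1$. Again by (4.1),

$$\frac{2\hat\epsilon}{k_i}+2(-1)^i\hat q(\lambda_i)=(-1)^i\Big(\frac1{\lambda_i-\hat\epsilon}+\frac1{\lambda_i+\hat\epsilon}\Big).$$

Let $\Pi(s)=\prod_i(\lambda_i-s)$, so that $1/\Pi(s)=\sum_i(-1)^i\omega_i/(\lambda_i-s)$. Multiplying the last display by $\omega_i$, summing, and applying (4.3) to $\hat q$, we get

$$2\hat\epsilon\sum_i\frac{\omega_i}{k_i}=\frac1{\Pi(\hat\epsilon)}+\frac1{\Pi(-\hat\epsilon)}\le0.$$

The inequality holds because $\Pi(\hat\epsilon)<0$ and $|\lambda_i-\hat\epsilon|\le\lambda_i+\hat\epsilon$ for all $i$. Now (4.3) and the Cauchy–Schwarz inequality give

$$\omega_0^2p_0^2\le\Big(\sum_{i\ge1}\frac{\omega_i}{k_i}\Big)\sum_{i\ge1}\omega_ik_ip_i^2\le\frac{\omega_0}{|k_0|}\sum_{i\ge1}\omega_ik_ip_i^2,$$

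which is the required inequality. □

Let $T$ be the matrix of multiplication by $\lambda$ in the basis of orthonormal polynomials for the weights $\omega_i$, indexed by the degrees $0,\dots,m+1$. It is symmetric and tridiagonal, with eigenvalues $\lambda_i$. Lemma 4.2 says that

$$\|Td+te_0\|\ge\hat\epsilon_m\|d\|\qquad\text{for all }t\in\mathbb R\text{ and all }d\text{ with }d_{m+1}=0.\tag{4.4}$$

### 4.2 Matrix-vector products

The following bound holds separately for each Lipschitz regularizer, such as $h=0$ or $h=\|\cdot\|_1$. Part (i) uses the resisting oracle of Nemirovsky [17]. Part (ii) uses a form of the block Krylov reduction of Chewi et al. [5].

**Theorem 4.3.** (Lower bound on products) *Let $0\le m<N$ and $x=0$. Let $h$ be any Lipschitz convex function on $\mathbb R^n$, fully known to the solver.*

(i) *If $n\ge2m+3$, every deterministic solver using at most $m$ products fails for some $b$ and some $B$ with $\mu I\preceq B\preceq LI$.*

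(ii) *Let $\alpha>0$. If $n$ is large enough in terms of $\mu,L,\epsilon,\alpha$, every randomized solver using at most $m$ products succeeds with probability at most $\alpha$ for some such $b$ and $B$.*

*Proof.* By (3.2), we can fix $\epsilon'\in(\epsilon,\hat\epsilon_m)$. Let $K$ be a Lipschitz constant of $h$. Rule (1.2) implies $\|Bu+b\|\le\epsilon\|u\|+K$, and hence $(L+\epsilon)\|u\|\ge\|b\|-K$. We can therefore fix $b$ with a norm so large that, for every admissible $B$, success implies

$$u\ne0\quad\text{and}\quad\|Bu+b\|\le\epsilon'\|u\|.\tag{4.5}$$

To prove (i), we may assume that exactly $m$ products are requested, at $z^1,\dots,z^m$. Put $z^{m+1}=u$ and $f^0=b/\|b\|$. Once $z^l$ is known, choose a unit vector $f^l$ orthogonal to $f^0,\dots,f^{l-1}$ and to $z^1,\dots,z^l$. This is possible since $2l<n$. Let

$$F=[f^0,\dots,f^{m+1}],\qquad B=FTF^\top+L(I-FF^\top).$$

The vector $F^\top z^l$ is supported on $\{0,\dots,l-1\}$, and $T$ is tridiagonal. So $Bz^l$ is determined by $z^l$ and $f^0,\dots,f^l$, and each request can be answered before the later columns are chosen.

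The vector $d=F^\top u$ has $d_{m+1}=0$. By (4.4) and $L\ge\hat\epsilon_m$,

$$\|Bu+b\|^2=\big\|Td+\|b\|e_0\big\|^2+L^2\|u-Fd\|^2\ge\hat\epsilon_m^2\|u\|^2.$$

Thus (4.5) fails, which proves (i). Part (ii) is proved in Appendix C. □

### 4.3 Proximal evaluations

We now give the solver the whole matrix and hide $T$ in the regularizer.

**Theorem 4.4.** (Lower bound on proximal evaluations) *Let $x=b=0$ and $B=\operatorname{diag}(\mu I,LI)$, with both blocks of size at least $2N+2$. Every deterministic solver that knows $B$ and uses at most $N$ proximal evaluations fails for some $h$ that is a linear function plus the indicator function of a subspace.*

*Proof.* If $N=0$, the output does not depend on $h$, and a steep enough linear $h$ violates (1.2).

Let $N\ge1$ and take $T$ for $m=N-1$. Choose $s\in(0,1)$ with $\epsilon':=\hat\epsilon_m-sa>\epsilon$, and let $T'=(1-s)T+s\frac{L+\mu}2I$. Then $\mu I\prec T'\prec LI$ and $\|T'-T\|\le sa$. By (4.4), $\|T'd+e_0\|\ge\epsilon'\|d\|$ whenever $d_N=0$. Take the Cholesky factorizations

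$$\frac{LI-T'}{L-\mu}=R_1^\top R_1,\qquad\frac{T'-\mu I}{L-\mu}=R_2^\top R_2,$$

in which $R_1$ and $R_2$ are invertible and upper bidiagonal.

Let $F_1$ and $F_2$ have orthonormal columns, indexed by $0,\dots,N$, that lie in the eigenspaces of $B$ for $\mu$ and $L$, respectively. Then $F:=F_1R_1+F_2R_2$ satisfies $F^\top F=I$ and $F^\top BF=T'$. Let $W$ be the range of $F$ and let $h=\delta_W+\langle Fe_0,\cdot\rangle$, so that

$$\operatorname{prox}_{th}(z)=F(F^\top z-te_0).$$

We may assume that exactly $N$ evaluations are requested, at $z^0,\dots,z^{N-1}$. Put $z^N=u$. Once $z^l$ is known, choose column $l$ of each $F_i$ orthogonal to the earlier columns and to $z^0,\dots,z^l$. The block sizes allow this. Then $F_i^\top z^l$ is supported on $\{0,\dots,l-1\}$, so $F^\top z^l$ is supported on $\{0,\dots,l\}$. Since the $R_i$ are upper triangular, $\operatorname{prox}_{th}(z^l)$ involves only columns that have already been chosen.

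If $u\notin W$, then $\partial G(u)=\varnothing$ and the solver fails. Otherwise write $u=Fd$. The last entry of $F_1^\top u=R_1d$ vanishes, so $d_N=0$. Since $\partial G(u)=Bu+Fe_0+W^\perp$,

$$\operatorname{dist}(0,\partial G(u))=\|T'd+e_0\|.$$

This equals $1$ if $u=0$, and it is at least $\epsilon'\|u\|>\epsilon\|u\|$ otherwise. In both cases (1.2) fails. □

## 5 Choices of $\epsilon$

We now turn the exact count into explicit estimates. Recall that $\varpi=2\int_0^1(1-s^4)^{-1/2}ds$. The proof of the next result is in Appendix D.

**Proposition 5.1.** (Explicit estimates)

(i) *We always have $N<\frac\varpi2\sqrt{L/\epsilon}$. If $\mu=0$, then also $N>\frac\varpi2\sqrt{L/\epsilon}-3$.*

(ii) *If $\mu>0$, then $N<\frac12\sqrt\kappa\,\ln(2+8\mu/\epsilon)$.*

(iii) *If $\mu>0$, then $\hat\epsilon_m<\mu$ if and only if $\kappa<1+2\cot^2\frac\pi{2m+4}$. Hence the least number of products that guarantees some tolerance below $\mu$ is $\pi\sqrt{\kappa/8}+O(1)$.*

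**Remark 5.2.** (Use in $\mathrm{iSQA}_{\rm major}$) *Under the standing assumptions of* [15], *let $\{B_k\}$ be bounded, let $\inf_k(\lambda_{\min}(B_k)-\epsilon_k)>0$, and use their line search* (LS$_1$) *or* (LS$_2$). *Then every accumulation point is stationary* [15, Theorem 3.3]. *With the monotone line search, the squared stationarity residual falls below $\varepsilon$ within $O(1/\varepsilon)$ outer iterations* [15, Theorem 3.10].

*If $\mu I\preceq B_k\preceq LI$ with $\mu>0$, then Algorithm 1 with $\epsilon_k=\min\{\mu/2,a\}$ secures both conclusions with fewer than $1.45\sqrt\kappa$ products per outer iteration, by* (ii). *The inner count does not depend on the outer iterate. This removes the coupling between tolerances noted in* [15, Remark 4.4]: *for a budget of $m$ products, the best tolerance that can be guaranteed is $\hat\epsilon_m$.*

**Remark 5.3.** (Backward error) *Let $h=0$, $x=0$, $\mu=0$ and $L=\|B\|$. The method MINBERR of* [8] *minimizes $\|Bu+b\|/(L\|u\|)$ over $\operatorname{span}\{b,\dots,B^{k-1}b\}$. This space contains the output of Algorithm 1 for $\epsilon=\hat\epsilon_{k-1}$. Together with* (4.4), *this shows that the worst-case error of MINBERR is exactly*

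$$\hat\epsilon_{k-1}/L=\big(\varpi^2/4+o(1)\big)k^{-2},\qquad\varpi^2/4\approx1.719.$$

An optimal linear rate does not by itself give the optimal count, as the Chebyshev iteration for $[\mu,L]$ shows. Write $c=\cosh\vartheta$, and take $h=0$, $x=0$ and $Bb=Lb$. After $m$ products, that iteration has $Bu+b=\pm b/C_m$ with $C_m=\cosh((m+1)\vartheta)$, so $\|Bu+b\|/\|u\|\ge L/(C_m+1)$. The tolerance $\epsilon=\mu$ therefore forces $C_m\ge\kappa-1$, which takes about $\frac12\sqrt\kappa\ln(2\kappa)$ products.

Table 1 compares the counts at $\epsilon=\mu$. Its last row is $\lceil\log_\tau(\sqrt2(1+8\kappa\tau^2))\rceil$ with $\tau=(1-\kappa^{-1/2})^{-1/2}$. This is the guarantee [15, (4.7)] with its instance-dependent constant at the smallest value that strong convexity allows.

| $\kappa$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| Algorithm 1, any $h$ (products, exact) | 2 | 10 | 34 | 110 |
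| Chebyshev iteration, $h=0$ (products, at least) | 4 | 26 | 120 | 495 |
| V-FISTA (iteration bound of [15]) | 27 | 136 | 583 | 2318 |

Table 1: Worst-case counts for $\epsilon=\mu$.

The table evaluates formulas and reports no experiments. On a particular instance an adaptive test may stop sooner, and an explicit low-rank structure of $B$ can be exploited as in [3]. Other uses of a quadratic smooth term in splitting methods are surveyed in [6].

## A Proof of Lemma 3.1

*Proof.* Consider the symmetric polynomial

$$H(r,s)=r^2+s^2-r^2s^2-2crs-\eta^2.$$

For $0\le r<1$, the larger root of $H(r,\cdot)$ is

$$\Psi(r)=\frac{cr+\sqrt{Q(r)}}{1-r^2}>r.$$

At $s=\Psi(r)$ we have $\partial_sH=2\sqrt{Q(r)}$. The identity $(\partial_rH)^2/4=Q(s)+(1-s^2)H$ and the inequality $\partial_rH/2=r(1-s^2)-cs<0$ give $\partial_rH=-2\sqrt{Q(s)}$. Implicit differentiation yields $\Psi'(r)=\sqrt{Q(\Psi(r))/Q(r)}$. Since $\Psi(0)=\eta$, it follows that

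$$\Theta(\Psi(r))=\Theta(r)+\Theta(\eta)\qquad(0\le r<1).$$

We have $r_0=\Psi(r_{-1})$. Suppose that $r_j=\Psi(r_{j-1})<1$. By symmetry, $r_{j-1}$ is a root of $H(r_j,\cdot)$, and $r_{j-1}<r_j<\Psi(r_j)$. The two roots sum to $2cr_j/(1-r_j^2)$, so $r_{j+1}=\Psi(r_j)$. Hence the sequence increases and $\Theta(r_j)=(j+1)\Theta(\eta)$ until it stops. As $\Theta(\infty)<\infty$, it does stop. This proves (i).

Next, $Q(\eta/r)=\eta^2Q(r)/r^4$, and a change of variables gives

$$\Theta(r)+\Theta(\eta/r)=\Theta(\infty).\tag{A.1}$$

In particular, $\Theta(1)=(\nu-1)\Theta(\eta)$. So $r_j\ge1$ exactly when $j\ge\nu-2$, and $r_j=1$ exactly when $j=\nu-2$. This proves (ii).

Finally, let $R(t)=Q(\eta t)/\eta^2=1+(c^2-1)t^2+\eta^2t^2(t^2-1)$. Then

$$\nu-1=\int_1^\infty R^{-1/2}dt\Big/\int_0^1R^{-1/2}dt.$$

Both integrals are continuous in $\eta\in(0,1]$. The first decreases strictly with $\eta$, and the second increases. As $\eta\downarrow0$, the first tends to infinity by monotone convergence. For $\eta=1$, (A.1) gives $\nu=2$. This proves (iii). □

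## B Proof of Lemma 4.1

*Proof.* Let $\rho_j$ be the coefficients of Algorithm 1 for the tolerance $\hat\epsilon$. By Lemma 3.1,

$$1=\rho_0>\dots>\rho_m=\hat\epsilon/a>\rho_{m+1}=0.$$

For $\theta\in[0,\pi]$, define nonzero complex numbers by $\xi_0=1$ and

$$\xi_j=\frac{\zeta_j+\rho_j\bar\zeta_j}{\sqrt{1-\rho_j^2}},\qquad\zeta_j:=e^{\mathrm i\theta/2}\xi_{j-1}\qquad(1\le j\le m).$$

The map $\zeta_j\mapsto\xi_j$ multiplies the real part by $\sqrt{(1+\rho_j)/(1-\rho_j)}$ and divides the imaginary part by the same number. We claim that

$$I_j:=(c-\cos\theta+\rho_j\rho_{j+1})|\xi_j|^2+\rho_j\operatorname{Re}(e^{\mathrm i\theta}\xi_j^2)-\rho_{j+1}\operatorname{Re}(\xi_j^2)$$

equals $c$ for $0\le j\le m$. For $j=0$ this follows from $\rho_0=1$.

For $j\ge1$, write $\rho=\rho_j$, $\zeta_j^2=X+\mathrm iY$, $P=|\zeta_j|^2$ and $P'=|\xi_j|^2$. Then $\xi_j^2=X'+\mathrm iY$, where

$$(1\mp\rho)(P'\pm X')=(1\pm\rho)(P\pm X).$$

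Adding and subtracting these two equations gives

$$P'-P=\rho(X'+X),\qquad X'-\rho P'=X+\rho P=:Z,$$

and hence $P'-P=2\rho Z/(1-\rho^2)$. In this notation,

$$\begin{aligned}I_{j-1}&=(c-\cos\theta+\rho_{j-1}\rho)P+\rho_{j-1}X-\rho(X\cos\theta+Y\sin\theta),\\ I_j&=(c-\cos\theta+\rho\rho_{j+1})P'+\rho(X'\cos\theta-Y\sin\theta)-\rho_{j+1}X'.\end{aligned}$$

The terms with $\cos\theta$ and $\sin\theta$ cancel in the difference. By (3.1),

$$I_j-I_{j-1}=c(P'-P)-(\rho_{j-1}+\rho_{j+1})Z=0,$$

which proves the claim.

Let $\phi_0=0$, and let $\phi_j(\theta)$ be the argument of $\xi_j$ that differs from $\phi_{j-1}+\theta/2$ by less than $\pi/2$. It exists and is continuous in $\theta$ because $\operatorname{Re}(\xi_j\bar\zeta_j)>0$. For $\theta\in\{0,\pi\}$, induction shows that each $\zeta_j$ lies on a coordinate axis, so $\phi_j=j\theta/2$. Thus $\psi:=\theta+2\phi_m$ runs continuously from $0$ to $(m+1)\pi$, and there are $0=\theta_0<\dots<\theta_{m+1}=\pi$ with $\psi(\theta_i)=i\pi$.

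By induction, $\xi_m$ is a real linear combination of the functions $e^{\mathrm i(l-m/2)\theta}$, $0\le l\le m$. Therefore $\hat q:=|\xi_m|^2/(ac)$ is a polynomial of degree at most $m$ in $\lambda=a(c-\cos\theta)$, and it is positive on $[\mu,L]$. The identity $I_m=c$ reads

$$(\lambda+\hat\epsilon\cos\psi)\,\hat q(\lambda)=1.$$

Taking $\lambda_i=a(c-\cos\theta_i)$ gives (4.1). □

## C Proof of Theorem 4.3(ii)

*Proof.* Keep $b$ and $\epsilon'$ from (4.5), and rescale the $\omega_i$ to have sum one. Let $D$ be a diagonal $n\times n$ matrix in which $\lambda_i$ has multiplicity $n_i$, where $\sum_in_i=n$ and $n_i/n\to\omega_i$ as $n\to\infty$. Let $B=UDU^\top$ with $U$ a Haar distributed orthogonal matrix. It suffices to bound by $\alpha$ the success probability of every deterministic solver on this random instance. Averaging over the solver's random seed then gives the assertion for some fixed $U$.

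We sample $U$ gradually. At each moment $U$ has been revealed on a subspace $E$. Conditionally on the past, it is a uniformly distributed isometry from $E^\perp$ onto $(UE)^\perp$. By the invariance of Haar measure, this property is preserved by two operations on vectors determined by the past.

- *Forward:* given $y$, reveal $Uy$ and add $y$ to $E$.
- *Backward:* given $z$, reveal $U^\top z$ and add it to $E$.

In a backward operation with $z\notin UE$, the new direction of $E$ is uniform on the unit sphere of $E^\perp$. We generate it by projecting a fresh standard Gaussian vector $g$ onto $E^\perp$ and normalizing. If $z\in UE$, we draw $g$ and do not use it. In both cases the new subspace lies in $E+\operatorname{span}\{g\}$.

Start with a backward operation on $b$, using $g^0$. Answer the $l$th request $z^l$ by a backward operation on $z^l$, using $g^l$, followed by a forward operation on $DU^\top z^l$. By induction, after this answer,

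$$E\subseteq\operatorname{span}\{D^ig^j:0\le i,j\le l\}.$$

Finish with a backward operation on $u$, using $g^{m+1}$. The vectors $g^0,\dots,g^{m+1}$ are independent standard Gaussians, and $U^\top b$ is a multiple of $g^0$. So there are polynomials $q_l$ of degree at most $m$ and numbers $t_l$ such that

$$U^\top u=\sum_lq_l(D)g^l,\qquad U^\top(Bu+b)=\sum_l\big(Dq_l(D)-t_lI\big)g^l.$$

Choose $\beta\in(0,1)$ with $(1-\beta)\hat\epsilon_m^2>(1+\beta)\epsilon'^2$, and let $P_i$ be the eigenprojection of $D$ for $\lambda_i$. By the law of large numbers, the Gram matrix of $P_ig^0,\dots,P_ig^{m+1}$, divided by $n\omega_i$, tends to the identity in probability. Hence, for large $n$, with probability at least $1-\alpha$, all these normalized Gram matrices have their eigenvalues in $[1-\beta,1+\beta]$.

On this event, simultaneously for all polynomials $p_l$, the number $\|\sum_lp_l(D)g^l\|^2$ lies between $1-\beta$ and $1+\beta$ times $n\sum_l\sum_i\omega_ip_l(\lambda_i)^2$. Applying (4.2) to each pair $(q_l,t_l)$, we obtain

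$$\|Bu+b\|^2\ge\frac{1-\beta}{1+\beta}\,\hat\epsilon_m^2\|u\|^2.$$

Thus (4.5) fails on this event. □

## D Proof of Proposition 5.1

*Proof.* We use $\nu-2\le N<\nu-1$, which follows from Lemma 3.1.

(i) Let $\mu=0$, so that $c=1$ and $\eta=2\epsilon/L$. Put

$$\nu_0:=\frac\varpi{\sqrt{2\eta}}=\frac\varpi2\sqrt{L/\epsilon}.$$

By (2.1), the substitution $t=\eta/r-r$ gives

$$\Theta(\infty)=\int_{\mathbb R}\frac{dt}{\sqrt{(t^2+4\eta)(t^2+2\eta-\eta^2)}}.$$

The substitution $s=(1+t^2)^{-1/2}$ shows that $\int_{\mathbb R}((t^2+1)(t^2+2))^{-1/2}dt=\varpi$. Hence $\nu_0\le\Theta(\infty)\le(1-\eta/2)^{-1/2}\nu_0$. Also,

$$1\le\Theta(\eta)=\int_0^1\frac{dt}{\sqrt{1-\eta^2t^2(1-t^2)}}\le(1-\eta^2/4)^{-1/2}.$$

These bounds give $|\nu-\nu_0|\le\eta\nu_0/2<1$, and so $\nu_0-3<N<\nu_0$.

If $\mu>0$, Algorithm 1 run with the spectral bounds $0$ and $L$ still succeeds on every instance. By Theorem 4.3, $N$ is therefore at most its value for $\mu=0$.

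(ii) Write $c=\cosh\vartheta$, where $\vartheta=2\operatorname{artanh}(\kappa^{-1/2})\ge2/\sqrt\kappa$. Let $Q_0(r)=\eta^2+r^2\sinh^2\vartheta$. Then $Q-Q_0=r^2(r^2-\eta^2)$ is nonpositive on $[0,\eta]$ and nonnegative on $[\eta,\sqrt\eta]$. Since $\Theta(\infty)=2\Theta(\sqrt\eta)$ by (A.1),

$$\frac\nu2\le1+\frac{\int_\eta^{\sqrt\eta}Q_0^{-1/2}dr}{\int_0^\eta Q_0^{-1/2}dr}=\frac{\operatorname{arsinh}s}\vartheta,\qquad s:=\frac{\sinh\vartheta}{\sqrt\eta}.$$

Now $2\operatorname{arsinh}s\le\ln(2+4s^2)$ and $s^2=(c+1)\mu/\epsilon\le2e^\vartheta\mu/\epsilon$. Thus $(\nu-1)\vartheta\le\ln(2+8\mu/\epsilon)$, which proves (ii).

(iii) If $\kappa<3$, then $\hat\epsilon_m\le a<\mu$ and both conditions hold. If $\kappa\ge3$, then $\mu\le a$, and $\hat\epsilon_m<\mu$ is equivalent to $\nu(\mu)<m+2$. For $\epsilon=\mu$ we have $\eta=2/(\kappa-1)$ and $c=1+\eta$, so $Q(r)=(r^2+\eta)^2$. Therefore

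$$\nu(\mu)=\frac\pi{2\arctan\sqrt{2/(\kappa-1)}}=\pi\sqrt{\kappa/8}+O(1).$$

Solving $\nu(\mu)<m+2$ for $\kappa$ proves (iii). □
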